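# OPTIMAL EXPLORATION AND THE EXACT PRICE OF A RATE CAP IN SOFTMAX GRADIENT BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A softmax gradient bandit uses one learning rate for all arms. At a fixed safe rate, every suboptimal arm contributes the same leading regret, although optimal exploration treats the arms differently. We show that the choice of rate alone can remove this mismatch. For $K$ IID arms with bounded rewards and a unique optimum, a predictable common rate makes the unchanged update attain the Lai–Robbins and Burnetas–Katehakis bounds, with their exact constants and without knowledge of gaps or horizon. If the rate is capped at $\eta_+$, the best coefficient of $\log T$ is exactly $\sum_i\max\{\Delta_i/\mathcal K_i,\,1/(K\eta_+)\}$, where $\Delta_i$ is the gap of suboptimal arm $i$ and $\mathcal K_i$ is its information number. No bounded baseline improves this value. On every closed structured class, the optimum is the Graves–Lai program with one additional floor per arm. A conservation law explains the floor and shows that every bounded convergent rate can lose a factor approaching $K-1$. Our rule avoids this loss by pausing when the noise of the update has singled out an arm that needs more samples.

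## 1 INTRODUCTION

The softmax gradient bandit is the one-state case of REINFORCE (Williams, 1992). It samples an arm from its current policy and moves the logits along the resulting score vector. Confidence-bound and testing methods can choose which arm to sample, and they use this freedom to meet the information lower bound of Lai & Robbins (1985). The user of a gradient bandit chooses only a rate and a baseline. Both are shared by all arms and fixed before the action is drawn.

Existing theory suggests that these controls are too weak for optimality. Large constant rates cause polynomial regret (Baudry et al., 2025), and Anonymous (2027) locates the exact safety ceiling for a class with a known gap floor. That paper also proves that a fixed rate below the ceiling allocates pulls in inverse proportion to the gaps. The hardest arm therefore determines the rate, and every other arm incurs as much regret as that one. It leaves data-driven rate selection open.

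We determine the best asymptotic regret that any choice of rates and bounded baselines can achieve in the same control model. The update is never altered. Every action is drawn from the softmax policy, and every change of the logits is a sampled gradient step.

**Contributions.**

- **The unchanged update is asymptotically optimal.** A predictable common rate attains the information lower bound for Bernoulli rewards, for general bounded rewards, and for every closed structured class. For each cap $\eta_+$ we find the exact optimal coefficient. The cap's only effect is to require $\log T/(K\eta_+\Delta_i)$ pulls of arm $i$ (Section 4).
- **A conservation law for arbitrary rules.** Under any capped rule with logarithmic regret, the rates used at the pulls of arm $i$ sum to $\log T/(K\Delta_i)$ to leading order. Convergent rates thus force equal regret contributions, and optimal rates must in general oscillate (Section 5).
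- **A common rate can explore one arm at a time.** We give a rule that fills data-dependent sampling quotas. Beyond the quotas and the floor imposed by the cap, it makes $o(\log T)$ suboptimal pulls in expectation (Section 6).

**The mechanism behind the results.** Anonymous (2027) observes that $tp_{i,t}$ need not converge, because each pull changes the probability $p_{i,t}$ of arm $i$ by a nonvanishing factor. We use these fluctuations as a means of control. Near a corner of the simplex, they repeatedly concentrate almost all of the exploration probability on a single arm. Setting the rate to zero at such a moment samples that arm and very few other suboptimal arms. The main work is to show that these moments arrive quickly and that rare visits to a wrong corner do not affect the leading coefficient of expected regret.

## 2 Model and the optimality question

An *instance* $\nu=(\nu_1,\dots,\nu_K)$ consists of $K\ge2$ laws on $[0,1]$ with positive means $\mu_i$ and a unique best arm. The analysis calls that arm 1 and writes $\Delta_i=\mu_1-\mu_i$ and $\Delta=\min_{i>1}\Delta_i$. Successive pulls of an arm read successive entries of its IID reward stream, and the streams are independent. With history $\mathcal F_t$, action $I_t$ and reward $Y_t$, the update is

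$$p_t=\mathrm{softmax}(\theta_t),\qquad I_t\mid\mathcal F_t\sim p_t,\qquad \theta_{t+1}=\theta_t+\eta_t(Y_t-b_t)(e_{I_t}-p_t).\tag{1}$$

The initial logits are deterministic. We normalize their sum to zero, and (1) preserves this sum. Let $N_i(T)$ count the pulls of arm $i$ before time $T$, and let $R_T=\sum_{i>1}\Delta_i\mathbb EN_i(T)$.

**Rules and caps.** A *rule* chooses $\mathcal F_t$-measurable numbers $\eta_t\in[0,\infty)$ and $b_t$, with $|b_t|$ bounded by a deterministic constant. It has *cap* $\eta_+\in(0,\infty]$ if $\eta_t\le\eta_+$ always. It is *consistent* on a class $\mathcal M$ of instances if $R_T=o(T^c)$ for every $c>0$ and every $\nu\in\mathcal M$. A rule may depend on the class, but not on the instance or the horizon.

The reward range and the positivity of the means are normalizations. For rewards in $[-R,R]$, the constant baseline $-2R$ and a rescaling give rewards in $[1/3,1]$. This changes neither the products $\eta_+\Delta_i$ nor any divergence.

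**The capped exploration program.** Let $\mathcal A_a$ be the set of members of $\mathcal M$ whose best arm is not $a$. Put $f_i=1/(K\eta_+\Delta_i)$, which is zero when $\eta_+=\infty$. Define

$$\mathcal C(\nu,\eta_+)=\inf\Big\{\sum_{i>1}\Delta_ix_i:\ x_i>0,\ x_i\ge f_i,\ \sum_{i>1}x_i\,\mathrm{KL}(\nu_i\|\nu_i')\ge1\ \text{ for all }\nu'\in\mathcal A_1\text{ with }\nu_1'=\nu_1\Big\}.\tag{2}$$

Without a cap, this is the lower bound of Graves & Lai (1997) for all consistent bandit algorithms. Let $\mathcal P$ be the space of laws on $[0,1]$ with the weak topology. We write $\overline{\mathcal C}(\nu,\eta_+)$ for the value of (2) when $\mathcal A_1$ is replaced by its closure in $\mathcal P^K$.

**Unstructured classes.** The class $\mathcal M_{\rm all}$ contains all instances with means in $(0,1)$, and $\mathcal M_{\rm Ber}$ contains the Bernoulli ones. In either class, $\mathcal K_i$ is the infimum of $\mathrm{KL}(\nu_i\|\pi)$ over the allowed arm laws $\pi$ with mean above $\mu_1$. For Bernoulli arms, $\mathcal K_i=\mathrm{kl}(\mu_i,\mu_1)$.

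**Drift and depth.** Write $\mathbb E_t$ for expectation given $\mathcal F_t$. Let $q_t=1-p_{1,t}$ and $r_t=\sum_{i>1}\Delta_ip_{i,t}$, so that $\Delta q_t\le r_t\le q_t$. For every baseline and every $i>1$,

$$\mathbb E_t[\theta_{1,t+1}-\theta_{1,t}]=\eta_tp_{1,t}r_t,\qquad \mathbb E_t[\theta_{i,t+1}-\theta_{i,t}]=-\eta_tp_{i,t}(\Delta_i-r_t).\tag{3}$$

The *depth* $d_t=-\min_j\theta_{j,t}$ is observable. Since the logits sum to zero, all arms $i,j$ satisfy

$$-d_t\le\theta_{j,t}\le(K-1)d_t,\qquad p_{j,t}\ge e^{-Kd_t}/K,\qquad p_{j,t}e^{-\theta_{j,t}}=p_{i,t}e^{-\theta_{i,t}}\le1.\tag{4}$$

## 3 Position among earlier results

**Logarithmic regret and optimal regret are different targets.** Fixed rates give almost-sure convergence (Mei et al., 2024). Logarithmic expected regret is known for rates that are small relative to the minimum gap (Baudry et al., 2025; Jia & Ouyang, 2026; Anonymous, 2027), and Lattimore (2026b) treats rates that also depend on the horizon. In a diffusion model, Lattimore (2026a) notes that a gap-tuned rate matches the known-gap optimum for two arms. He also constructs many-armed problems on which constant rates are far from optimal. Walton & Denisov (2023) obtain logarithmic regret for a different update with state-dependent steps. We know of no earlier result in which (1) attains the Lai–Robbins constant.

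Table 1: Closest guarantees for update (1).

| Work | Rates | Gap bound needed | Conclusion |
|---|---|---|---|
| Lattimore (2026b) | Fixed, horizon-dependent | Yes | $R_T=O(K\log K\log T/\eta)$ |
| Jia & Ouyang (2026) | Fixed and small | Yes | $R_T=O(\log T)$ |
| Anonymous (2027) | Predictable, with a positive floor | Yes | Exact safety ceiling; coefficient $(K-1)/(K\eta)$ at fixed rates below it |
| This paper | Predictable, with any cap or none | No | Exact optimal coefficient |

**What is new and what is borrowed.** Algorithms that choose arms directly are known to attain the information bounds in many models (Lai & Robbins, 1985; Burnetas & Katehakis, 1996; Graves & Lai, 1997; Honda & Takemura, 2010; Combes et al., 2017). Our quotas follow the familiar pattern of estimating the instance and then testing the estimate, as in Graves & Lai (1997) and Dong & Ma (2023). We claim no novelty for that pattern. The new parts are its implementation through (1) and the matching lower bound under a cap.

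We reuse the subset potential of Jia & Ouyang (2026), the decomposition $q=p_1q+q^2$ of Baudry et al. (2025), and the test function $e^{-\theta_j}$ used by Lattimore (2026a,b). Our conservation law extends the clock balancing of Anonymous (2027) to rates that need not converge or stay away from zero.

**Why the safety ceiling does not apply.** That ceiling asks when *every* rule with values in a given interval is safe. We design one rule. It may exceed the ceiling by any amount, because it takes large steps only when the observed rewards justify them.

## 4 The optimal regret coefficient

**Theorem 1 (Optimal regret under any cap).** *Fix a class $\mathcal M$, a cap $\eta_+\in(0,\infty]$ and the initial logits.*

*(a) Every consistent rule with this cap satisfies $\liminf_T R_T/\log T\ge\mathcal C(\nu,\eta_+)$ at every $\nu\in\mathcal M$.*

*(b) There is a single rule with this cap and baseline zero that satisfies $\limsup_T R_T/\log T\le\overline{\mathcal C}(\nu,\eta_+)<\infty$ at every $\nu\in\mathcal M$. If the cap is finite, then almost surely $\eta_t\in\{0,\eta_+\}$ for all large $t$.*

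*(c) The two coefficients agree throughout $\mathcal M$ if $\mathcal M$ is closed in $\mathcal P^K$, or if it is $\mathcal M_{\rm all}$ or $\mathcal M_{\rm Ber}$.*

Closed classes include all finite classes. They also include the classes defined by a gap floor and a positive lower bound on the means, together with any closed structural constraint, such as linearity or unimodality of the means.

**Corollary 2 (The Lai–Robbins bound and the price of a cap).** *On $\mathcal M_{\rm all}$ or $\mathcal M_{\rm Ber}$, the rule of Theorem 1 satisfies*

$$\frac{\mathbb EN_i(T)}{\log T}\to\max\Big\{\frac1{\mathcal K_i},\frac1{K\eta_+\Delta_i}\Big\}\quad(i>1),\qquad \frac{R_T}{\log T}\to\sum_{i>1}\max\Big\{\frac{\Delta_i}{\mathcal K_i},\frac1{K\eta_+}\Big\}.\tag{5}$$

*No consistent rule with the same cap has a smaller coefficient at any instance. If $K\eta_+(1-\mu_1)\ge1$, and in particular if there is no cap, the coefficient is $\sum_{i>1}\Delta_i/\mathcal K_i$. This is optimal among all consistent bandit algorithms.*

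Under a finite cap, the optimal rule eventually makes one binary decision per round. Before seeing the action, it decides whether to take an ordinary constant-rate gradient step or to skip it.

**Proof idea.** Low regret requires every suboptimal logit to fall to about $-(\log T)/K$. Each pull of arm $i$ accounts on average for a fall of at most $\eta_+\Delta_i$. This gives the floor $f_i$, and a change of measure gives the other constraints in (2). Appendix A proves parts (a) and (c).

For part (b), Section 6 separates a statistical problem from a control problem. The first is to decide how many samples of each arm justify a given depth. The second is to obtain those samples using only $\eta_t$.

## 5 Rate-weighted allocation

The rule can change the number of pulls of an arm. To leading order, it cannot change the sum of the rates used at those pulls.

**Theorem 3 (Conservation law).** *Consider any rule with a finite cap, any instance and any arm $i>1$.*

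*(a) $\liminf_T\mathbb EN_i(T)/\log T\ge f_i$.*

*(b) If $R_T=O(\log T)$ at this instance, then*

$$\frac1{\log T}\sum_{t<T}\eta_t\mathbf 1_{\{I_t=i\}}\longrightarrow\frac1{K\Delta_i}\quad\text{in probability}.\tag{6}$$

Unequal regret contributions therefore require different arms to see different average rates.

**Corollary 4 (Convergent rates are suboptimal).** *Let a rule with a finite cap be consistent on $\mathcal M_{\rm Ber}$. At any instance where $\eta_t$ converges almost surely, possibly to a random limit,*

$$\limsup_T\frac{R_T}{\log T}\ge(K-1)\max_{i>1}\frac{\Delta_i}{\mathcal K_i}.$$

This covers all bounded monotone schedules and all bounded plug-in rates that stabilize. The ratio of this bound to the Lai–Robbins constant tends to $K-1$ as $\mu_2\uparrow\mu_1$ with the other means fixed.

For example, take ten Bernoulli arms with means $(0.5,0.49,0.1,\dots,0.1)$ and cap $0.1$. The coefficient in (5) equals the Lai–Robbins constant, about $58.7$. Every consistent rule with a convergent rate has a coefficient above $449$.

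## 6 How a common rate explores one arm at a time

We use the depth levels $\ell_n=n^7$. The exponents in this section are chosen for convenience.

**Quotas.** A *quota system* consists of integers $0=D_i(0)<D_i(1)<\cdots$ for each arm and recommendations $\hat a_n\in\{0,1,\dots,K\}$, where $0$ means no recommendation. These are functions of the reward streams. The vector $D(1)$ is deterministic. The first $D_j(n)$ rewards of all arms $j$ together determine $\hat a_n$ and $D(n+1)$. We use two conditions, each required for all large $n$:

$$D_i(n)\le n^8\ \text{ surely, for every } i,\tag{Q1}$$

$$\mathbb P(\hat a_n>1)\le Ke^{-K\ell_{n+2}},\qquad \mathbb P(\hat a_n\ne1)\le n^{-4}.\tag{Q2}$$

To include the pulls forced by the cap, set

$$D_i^*(n)=\max_{0\le m\le n}\big[D_i(m)+Kf_i(\ell_n-\ell_m)\big]\qquad(i>1).$$

**Proposition 5 (Efficient quotas).** *For every class and cap, there is a quota system that, at every $\nu\in\mathcal M$, satisfies (Q1), (Q2) and*

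$$\limsup_n\frac1{K\ell_n}\sum_{i>1}\Delta_i\,\mathbb ED_i^*(n)\le\overline{\mathcal C}(\nu,\eta_+)<\infty.$$

**The rule.** The baseline is zero. Define

$$h_n=(\log(n+2))^{1/3},\qquad \alpha_n=\min\{\eta_+,h_n\},\qquad s_n=\min\{\eta_+,n^{-2}\}.$$

Let $\tau_1=0$ and $\tau_n=\inf\{t:d_t\ge\ell_n\}$ for $n\ge2$. *Stage* $n$ consists of the rounds $\tau_n\le t<\tau_{n+1}$. It *opens with leader $a$* if $N_j(\tau_n)\ge D_j(n)$ for every $j$, if $\hat a_n=a\ge1$, and if the corner condition

$$\theta_{j,t}\le-\ell_n+n^5\quad\text{for all }j\ne a\tag{7}$$

holds at $t=\tau_n$. These conditions can be decided from the history by checking the quotas $D(1),\dots,D(n)$ in order. When they hold, $D(n+1)$ is known.

If the stage opens with a leader, let $\sigma_n$ be the first time $t\ge\tau_n$ at which (7) fails or the stage ends. Otherwise let $\sigma_n=\tau_n$. Call an arm $i\ne a$ *isolated* at time $t$ if $\sum_{j\ne a,i}p_{j,t}\le e^{-h_n}p_{i,t}$. In stage $n$, use

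$$\eta_t=\begin{cases}0&\text{if }t<\sigma_n\text{ and some arm }i\text{ with }N_i(t)<D_i(n+1)\text{ is the leader or is isolated},\\ \alpha_n&\text{at the other times }t<\sigma_n,\\ s_n&\text{if }t\ge\sigma_n.\end{cases}\tag{8}$$

We call these rounds *paused*, *fast* and *slow*, respectively.

**Theorem 6 (Quotas can be implemented).** *Suppose that at an instance $\nu$ a quota system satisfies (Q1), (Q2) and $\mathbb ED_j(n)=O(\ell_n)$ for all $j>1$. Let $n_T$ be the least $n$ with $K\ell_{n-1}\ge\log T$. Under rule (8),*

$$\mathbb EN_i(T)\le\mathbb ED_i^*(n_T)+o(\log T)\qquad(i>1).$$

*Almost surely, every stage is finite and there are only finitely many slow rounds.*

Since $K\ell_{n_T}\sim\log T$, Proposition 5 and Theorem 6 together prove Theorem 1(b). Appendix B proves the proposition, and Appendices C and D prove the theorem.

**Where the argument needs care.** There are three obstacles.

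*A wrong corner is expensive.* Leaving it from depth $\ell$ can take about $e^{K\ell}$ rounds. Condition (Q2) keeps the evidence ahead of the depth, which makes the expected cost summable.

*The rule cannot choose which arm becomes isolated.* A potential that measures the imbalance of the logits prevents any arm from staying far behind the others. An exponential test function then captures the chance that repeated pulls lift a given arm ahead of them. Each arm becomes isolated after an expected descent of at most $n^{1+o(1)}$, while a stage allows a descent of order $n^6$.

*Failures must be repaired without a reset.* Slow rounds control the imbalance from any state and collect the missing samples. They are rare enough to cost $o(\log T)$.

## 7 Discussion and Limitations

At the logarithmic scale, the softmax parameterization and its sampled gradient lose nothing against the best bandit algorithm. A cap costs exactly the floor in (2), and requiring the rate to converge can cost a factor approaching $K-1$. Any lower bound that separates (1) from the information limit at this scale must restrict the rules or leave the present model.

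The construction identifies what is achievable and is not a practical schedule. Its controller stores rewards and runs statistical tests, and its remainder terms are instance-dependent and vanish slowly. We prove no minimax bound, make no claim of computational efficiency, and report no experiments. Tied optimal arms and unbounded rewards are not covered. For other structured classes that are not closed, Theorem 1 gives two bounds that need not coincide.

## A THE CONSERVATION LAW AND THE LOWER BOUNDS

In all appendices, $c$ and $C$ denote positive constants that may change between occurrences. They may depend on the instance, the rule and the initialization, but not on time or stage.

In this appendix $L=\log T$, and "with high probability" means with probability tending to one. In A.1 and A.2 the cap is finite, and $M$ is a constant with $|Y_t-b_t|\le M$. For $i>1$ set

$$Q_i(t)=\sum_{s<t}p_{i,s},\qquad A_i(t)=\Delta_i\sum_{s<t}\eta_sp_{i,s}.$$

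By (3),

$$\theta_{i,t}=\theta_{i,0}-A_i(t)+\sum_{s<t}\eta_sp_{i,s}r_s+Z_i(t),\tag{9}$$

where $Z_i$ is a martingale. Its increment at time $s$ has conditional variance at most $\eta_s^2M^2p_{i,s}\le C[A_i(s+1)-A_i(s)]$.

### A.1 Every clock controls the depth

**Lemma 7.** *Fix $i>1$ and $u,\varepsilon>0$. With high probability, every $t\le T$ with $A_i(t)\le uL$ satisfies $d_t\le(u+2\varepsilon)L$.*

*Proof.* The times in question are those up to $\zeta=T\wedge\inf\{t:A_i(t+1)>uL\}$. This is a stopping time because $A_i$ is predictable. We have $\mathbb EZ_i(\zeta)^2=O(L)$. By Doob's inequality and (9), with high probability $\theta_{i,t}\ge-(u+\varepsilon)L$ for all $t\le\zeta$. Let $\zeta'$ be the minimum of $\zeta$ and the first time this bound fails.

For any arm $j$, the increment of $\theta_j$ is bounded by $\eta_+M$ and has conditional absolute mean at most $2M\eta_tp_{j,t}$. Hence (4) gives, for $t<\zeta'$,

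$$\mathbb E_te^{-\theta_{j,t+1}}-e^{-\theta_{j,t}}\le C\eta_tp_{j,t}e^{-\theta_{j,t}}=C\eta_tp_{i,t}e^{-\theta_{i,t}}\le CT^{u+\varepsilon}\eta_tp_{i,t}.$$

The right side sums to $O(LT^{u+\varepsilon})$ over $t<\zeta'$. By optional stopping, $e^{-\theta_j}$ exceeds $T^{u+2\varepsilon}$ by time $\zeta'$ with probability $O(LT^{-\varepsilon})$. A union bound over $j$ finishes the proof. □

### A.2 Proof of Theorem 3

Take $0<u<1/K$ and $\varepsilon>0$ with $K(u+2\varepsilon)<1$. On the event of Lemma 7, (4) gives

$$A_i(T)\le uL\quad\Longrightarrow\quad Q_i(T)\ge T^{1-K(u+2\varepsilon)}/K.\tag{10}$$

If instead $A_i(T)>uL$, then $Q_i(T)\ge uL/(\eta_+\Delta_i)$. For large $T$ this last bound therefore holds in both cases. Since $\mathbb EN_i(T)=\mathbb EQ_i(T)$, letting $u\uparrow1/K$ proves (a).

Now assume $R_T=O(\log T)$. Markov's inequality and (10) show that $A_i(T)>uL$ with high probability, for each $u<1/K$.

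For the reverse bound, we first prove that $L^{-1}\sum_{t<T}q_t^2\to0$ in probability. Fix $0<\delta\le\Delta/2$. While $q_t\le\delta$, the increment of $\theta_j-\theta_1$, for $j>1$, has conditional mean at most $-\eta_t\Delta q_t/2$. Its conditional second moment is at most $4\eta_t^2M^2q_t$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we find a fixed $\gamma>0$ such that $\sum_{j>1}(p_j/p_1)^\gamma$ has nonpositive drift in this region.

By Markov's inequality, with high probability some $t<T^{2\delta}$ has $q_t\le T^{-\delta}$. After the first such time, the supermartingale maximal inequality bounds the probability that $q$ ever exceeds $\delta$ by $O(T^{-\gamma\delta})$. Thus, with high probability,

$$\sum_{t<T}q_t^2\le\sum_{t<T^{2\delta}}q_t+\delta\sum_{t<T}q_t.$$

For large $T$ the right side has mean at most $C\delta L$, with $C$ independent of $\delta$. Letting $\delta\downarrow0$ proves the claim.

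Combine the claim with (9) and $\mathbb EZ_j(T)^2=O(L)$. For each $\varepsilon>0$, with high probability,

$$|\theta_{j,t}+A_j(t)|<\varepsilon L\qquad\text{for all }t\le T\text{ and }j>1.$$

Intersect this event with those of Lemma 7 for $u=1/K+\varepsilon$ and all suboptimal arms. Suppose $A_i(t)\ge(u+3\varepsilon)L$ at some $t\le T$. Then $d_t>(u+2\varepsilon)L$, so $A_j(t)>uL$ for every $j>1$. Hence every suboptimal logit is below $-L/K$, which gives $p_{i,t}\le1/T$. It follows that $A_i(T)\le(u+3\varepsilon)L+2\eta_+$.

We have shown that $A_i(T)/L\to1/K$ in probability. The sum in (6) differs from $A_i(T)/\Delta_i$ by a martingale of variance $O(L)$, which proves (b). □

### A.3 Proof of Theorem 1(a) and (c), and Corollary 2

For any algorithm, any two instances and any $\mathcal F_T$-measurable $X\in[0,1]$, the change-of-measure inequality (Garivier et al., 2019) states that

$$\sum_i\mathbb E_\nu N_i(T)\,\mathrm{KL}(\nu_i\|\nu_i')\ge\mathrm{kl}(\mathbb E_\nu X,\mathbb E_{\nu'}X)\ge\mathbb E_\nu X\,\log\frac1{\mathbb E_{\nu'}X}-\log2.$$

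Take $X=N_1(T)/T$ and $\nu'\in\mathcal A_1$ with $\nu_1'=\nu_1$. Consistency makes the right side at least $(1-o(1))L$.

If $\liminf R_T/L$ is finite, pass to a subsequence that attains it and along which $\mathbb EN_i(T)/L\to x_i$ for every $i>1$. We have $x_i\ge f_i$, by Theorem 3(a) for a finite cap and trivially otherwise. For every $\varepsilon>0$, the vector $(x_i+\varepsilon)_i$ is feasible in (2). Indeed, a constraint containing an infinite divergence is automatic, and the others follow by taking limits. This proves (a). Without the floors, the argument applies to every consistent bandit algorithm.

Every point of the closure of $\mathcal A_1$ has an arm $j>1$ whose mean is at least that of arm 1. If $\mathcal M$ is closed, this point belongs to $\mathcal M$ and has a unique best arm, so it belongs to $\mathcal A_1$. The two programs then coincide.

In the unstructured classes, alternatives that change only arm $i$ force $x_i\ge1/\mathcal K_i$. Conversely, let $\nu'$ lie in the closure of $\mathcal A_1$ with $\nu_1'=\nu_1$, and choose $j>1$ such that $\nu_j'$ has mean at least $\mu_1$. If $\mathrm{KL}(\nu_j\|\nu_j')$ is finite, then $\nu_j'\ne\delta_1$. For $0<s<1$, the mixture $(1-s)\nu_j'+s\delta_1$ is then an allowed law with mean above $\mu_1$. Therefore

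$$\mathcal K_j\le\mathrm{KL}(\nu_j\|\nu_j')-\log(1-s).$$

Letting $s\downarrow0$ shows that the bounds $x_i\ge1/\mathcal K_i$ imply all divergence constraints of both programs. This proves (c) and identifies the common value with the sum in (5).

The change-of-measure inequality and Theorem 3(a) bound each arm separately from below. Theorem 1(b) matches the gap-weighted sum of these bounds, so each expected count converges as stated in (5). Finally, mixing $\nu_i$ with $\delta_1$ at weight $s\downarrow\Delta_i/(1-\mu_i)$ gives

$$\mathcal K_i\le\log\frac{1-\mu_i}{1-\mu_1}\le\frac{\Delta_i}{1-\mu_1}.$$

Hence $\Delta_i/\mathcal K_i\ge1/(K\eta_+)$ whenever $K\eta_+(1-\mu_1)\ge1$. □

### A.4 Proof of Corollary 4

We may assume $R_T=O(\log T)$. By (6) and monotonicity, $N_i(T)\to\infty$ almost surely. The average rate at the pulls of arm $i$ therefore tends to $\eta_\infty=\lim_t\eta_t$. Since $N_i(T)/L$ is tight, (6) forces $\eta_\infty>0$ almost surely. Thus $\Delta_iN_i(T)/L\to1/(K\eta_\infty)$ in probability for every $i>1$.

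Lai & Robbins (1985, Theorem 2) prove that consistency implies $\mathbb P(N_i(T)\ge(1-\varepsilon)L/\mathcal K_i)\to1$ for each $\varepsilon>0$. Hence $1/(K\eta_\infty)\ge\max_{i>1}\Delta_i/\mathcal K_i$ almost surely. Sum over the arms and apply Fatou's lemma. □

## B CONSTRUCTION OF THE QUOTAS

This appendix proves Proposition 5. Metrize $\mathcal P$ by the $L^1$ distance between distribution functions, and use the maximum over arms on $\mathcal P^K$. These spaces are compact, means are continuous, and KL is jointly lower semicontinuous. For the empirical law $\hat\pi_m$ of $m$ independent draws from $\pi$, we use

$$\mathbb P(\mathrm{dist}(\hat\pi_m,\pi)>s)\le2e^{-2ms^2},\qquad \mathbb P(\hat\pi_m\in\Gamma)\le\exp\Big(-m\inf_{\pi'\in\Gamma}\mathrm{KL}(\pi'\|\pi)\Big).\tag{11}$$

The first bound follows from Massart (1990). The second holds for every closed convex set $\Gamma\subseteq\mathcal P$ (Csiszár, 1984, Theorem 1), and in particular for closed balls.

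### B.1 A countable list of tests

A *test* $(a,z,\rho,x)$ consists of an arm $a$, a center $z$ from a fixed countable dense subset of $\mathcal P^K$, a rational radius $\rho>0$, and positive rational weights $x_1,\dots,x_K$. It is *valid* if every $\pi$ in the closed ball of radius $\rho$ about $z$ has these two properties:

1. Arm $a$ is uniquely best under $\pi$, and the gaps of $\pi$ satisfy $x_i\ge1/(K\eta_+\Delta_i(\pi))$ for $i\ne a$.
2. $\sum_{i=1}^Kx_i\,\mathrm{KL}(\pi_i\|\nu_i')\ge1$ for every $\nu'\in\mathcal A_a$.

Its *price* is the supremum over the ball of $\sum_{i\ne a}x_i\Delta_i(\pi)$. Fix an enumeration of the valid tests.

**Lemma 8.** *For $\nu\in\mathcal M$, the value $\overline{\mathcal C}=\overline{\mathcal C}(\nu,\eta_+)$ is finite. For each $\varepsilon>0$, some valid test has $\mathrm{dist}(z,\nu)\le\rho/4$ and price at most $\overline{\mathcal C}+\varepsilon$.*

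*Proof.* Each alternative in the closed program has an arm $j>1$ with mean at least $\mu_1$. Pinsker's inequality gives $\mathrm{KL}(\nu_j\|\nu_j')\ge2\Delta_j^2$, so the program is feasible.

Choose a nearly optimal feasible vector and increase each coordinate slightly. This gives rational $x_i>f_i$, for $i>1$, with cost below $\overline{\mathcal C}+\varepsilon$ and with every divergence constraint strict.

We claim that, for all large integers $m$, property 2 holds with $a=1$ and $x_1=m$ for every $\pi$ within $1/m$ of $\nu$. Otherwise compactness gives violating pairs $(\pi^m,\nu^m)$ that converge along a subsequence to $(\nu,\nu')$, with $\nu'$ in the closure of $\mathcal A_1$. Since $\mathrm{KL}(\pi_1^m\|\nu_1^m)<1/m$, lower semicontinuity gives $\nu_1'=\nu_1$. It also gives $\sum_{i>1}x_i\mathrm{KL}(\nu_i\|\nu_i')\le1$, a contradiction.

For large $m$, continuity of the means gives property 1 and the price bound on the same neighborhood. Take $\rho=1/(2m)$ and a center within $\rho/4$ of $\nu$. □

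### B.2 Blocks and recommendations

Divide the reward streams into consecutive blocks as follows. A *default* block takes one reward from each arm and gives no verdict. Block 1 is a default block.

For $k\ge2$, the *pilot* is the vector of empirical laws of the first $k-1$ rewards of each arm. These rewards belong to earlier blocks. Among the first $k$ valid tests, call a test *eligible* if

$$\rho\ge k^{-1/8},\qquad 1/k\le x_i\le\sqrt k\ \text{ for all }i,\qquad \mathrm{dist}(z,\text{pilot})\le\rho/2.$$

If no test is eligible, use a default block. Otherwise select the first eligible test of least price and put $\lambda_k=K(\ell_{k+3}-\ell_{k+2})$. Block $k$ takes the next $\lceil x_i\lambda_k\rceil$ rewards of each arm $i$. Its verdict is $a$ if the vector of their empirical laws lies in the test's ball. Otherwise it gives no verdict.

Let $D_i(n)$ be the number of rewards of arm $i$ in the first $n$ blocks. Set $\hat a_n=a$ if every block $k$ with $\sqrt n\le k\le n$ has verdict $a$, and set $\hat a_n=0$ if there is no such arm. This is a quota system. It satisfies (Q1) because $D_i(n)=O(n^{15/2})$ surely.

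### B.3 Error and cost

Fix $\nu\in\mathcal M$. Given the earlier blocks, block $k$ consists of independent samples of fixed sizes. For $a>1$ we have $\nu\in\mathcal A_a$. A test's ball is a product of closed convex sets, so (11) and property 2 bound the conditional probability of verdict $a$ by $e^{-\lambda_k}$. For large $n$, it follows that

$$\mathbb P(\hat a_n=a)\le\exp\big(-K(\ell_{n+3}-\ell_{\lceil\sqrt n\rceil+2})\big)\le e^{-K\ell_{n+2}}.$$

Call block $k$ *typical* if its pilot is within $k^{-1/8}/4$ of $\nu$ and, when a test is used, so is its own vector of empirical laws. All these samples have size at least $k-1$. By (11), the block is atypical with probability at most $Ce^{-ck^{3/4}}$.

Fix $\varepsilon>0$. There is a deterministic $k_0$ such that the test of Lemma 8 is eligible in every typical block $k>k_0$. In such a block, the selected test has $\nu$ within $3\rho/4$ of its center, and the block's empirical laws lie in its ball. Consequently the verdict is 1, and the selected weights satisfy

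$$x_i\ge f_i\quad(i>1),\qquad\sum_{i>1}\Delta_ix_i\le\overline{\mathcal C}+\varepsilon.$$

Let $k_*$ be the larger of $k_0$ and the last atypical index. Its tail decays faster than every power. Since $\hat a_n=1$ when $k_*<\sqrt n$, (Q2) follows.

For $k>k_*$ we have $D_i(k)-D_i(k-1)\ge f_i\lambda_k\ge Kf_i(\ell_k-\ell_{k-1})$. Hence $D_i^*(n)\le D_i(n)+Kf_i\ell_{k_*}$, and

$$\sum_{i>1}\Delta_iD_i^*(n)\le Ck_*^8+(\overline{\mathcal C}+\varepsilon)K\ell_{n+3}+Kn.$$

Take expectations, divide by $K\ell_n$, and let $n\to\infty$ and then $\varepsilon\downarrow0$. □

## C POTENTIALS FOR BALANCE, RECOVERY AND ISOLATION

From now on the baseline is zero. Write $\mathcal Lg=\mathbb E_tg(\theta_{t+1})-g(\theta_t)$ for one step at rate $\eta$, and put $\eta_0=\Delta/(4K^2)$. If $\eta(\max_iv_i-\min_iv_i)\le1$, the bound $e^y\le1+y+y^2$ gives

$$\mathcal Le^{v\cdot\theta}\le\eta e^{v\cdot\theta}\big[\mathrm{Cov}_p(v,\mu)+\eta\,\mathrm{Var}_p(v)\big],\qquad \mathrm{Cov}_p(v,w)=\sum_{i<j}p_ip_j(v_i-v_j)(w_i-w_j).\tag{12}$$

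### C.1 The imbalance of the logits

Define

$$g_j=e^{-\theta_1-(K-1)\theta_j}=\prod_{i>1}\frac{p_i}{p_j},\qquad S=\log\max_{1\le j\le K}g_j=\sum_{i>1}\big(\theta_i-\min_j\theta_j\big),\qquad U_\gamma=\sum_{j>1}g_j^\gamma.$$

The imbalance $S$ is nonnegative, and $\theta_i\le-d+S$ for every $i>1$. Since $\prod_{j>1}g_j=1$, we have $1\le U_\gamma\le Ke^{\gamma S}$ for $\gamma>0$. If $p_1\ge1/2$, a suboptimal arm has the smallest logit, so also $U_\gamma\ge e^{\gamma S}$.

**Lemma 9.** *Let $\kappa=8K/\Delta$, $c_0=\Delta/8$ and $C_0=K^2\kappa^K$.*

*(a) If $p_1\ge1/2$, $0<\gamma\le1$ and $\gamma\eta\le\eta_0$, then $\mathcal LU_\gamma\le\gamma\eta q\,(C_0-c_0U_\gamma)$.*

*(b) The function $W=(4C_0/\Delta)g_1+U_1$ satisfies $e^S\le W\le Ce^S$. If $\eta\le\eta_0$, then $\mathcal LW\le2C_0\eta p_1q$ at every state.*

*Proof.* For $j>1$, apply (12) to $v=-\gamma(e_1+(K-1)e_j)$. By (3), the covariance is at most $\gamma[-\Delta p_1q+(K-1)p_j]$. The variance is at most $2\gamma^2(p_1q+K^2p_j)$. Thus, when $\gamma\eta\le\eta_0$,

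$$\mathcal Lg_j^\gamma\le\gamma\eta g_j^\gamma\big[-\tfrac12\Delta p_1q+Kp_j\big].\tag{13}$$

If $Kp_j\le\Delta p_1q/4$, the bracket is at most $-\Delta p_1q/4$. Otherwise $\min\{p_1,q\}<\kappa p_j$, and we call $j$ *exceptional*.

Suppose $p_1\ge1/2$. An exceptional $j$ then has $g_j\le(q/p_j)^{K-1}\le\kappa^K$, so its positive term in (13) is at most $\gamma\eta K\kappa^Kq$. Summing over $j$ proves (a).

For (b), applying (12) to $v=-Ke_1$ gives $\mathcal Lg_1\le-\frac12\Delta\eta g_1p_1q$. Together with (a), this settles the case $p_1\ge1/2$. If $p_1<1/2$, an exceptional $j$ satisfies

$$g_jp_j=g_1p_1(p_1/p_j)^{K-2}\le2\kappa^Kg_1p_1q.$$

Then (13) gives $\mathcal LU_1\le2C_0\eta g_1p_1q$, and so $\mathcal LW\le0$. □

### C.2 The subset potential

The next potential is due to Jia & Ouyang (2026). We include the proof for the range of rates used here. For nonempty $B\subseteq\{2,\dots,K\}$, set $\Pi_B=\prod_{i\in B}(p_i/p_1)$ and $p_B=\sum_{i\in B}p_i$. Let $V=\sum_B(4K/\Delta)^{|B|-1}\Pi_B$.

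**Lemma 10.** *If $\eta\le\eta_0$, then $\mathcal LV\le-\Delta\eta q^2/(2K)$. Also, $V\le Ce^{Kd}$ everywhere, and $V\le Cq$ when $p_1\ge1/2$.*

*Proof.* Apply (12) to $v=\mathbf 1_B-|B|e_1$. Each pair $(1,j)$ contributes at most $-\Delta p_1p_j/2$ to the bracket. A pair $(i,j)$ of suboptimal arms contributes at most $2p_ip_j$ if exactly one of them is in $B$, and zero otherwise. Therefore

$$\mathcal L\Pi_B\le\eta\,\Pi_Bp_B\Big[-\tfrac12\Delta p_1+2\sum_{j>1,\ j\notin B}p_j\Big].$$

We have $\Pi_Bp_Bp_j\le\Pi_{B\cup\{j\}}p_{B\cup\{j\}}p_1$. Each set of size at least two receives at most $K$ such terms, and the weight ratio $4K/\Delta$ lets its negative term absorb them. The singletons leave $-\frac12\Delta\eta\sum_{i>1}p_i^2\le-\Delta\eta q^2/(2K)$.

Next, $\log\Pi_B=-(|B|+1)\theta_1-\sum_{j>1,\,j\notin B}\theta_j\le Kd$. When $p_1\ge1/2$, each factor of $\Pi_B$ is at most $\min\{1,2q\}$. □

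### C.3 Every arm becomes isolated

For $K=2$, the arm other than the leader is always isolated. For $K\ge3$, fix $i>1$ and let

$$\xi=\theta_i-\log\sum_{j\ne1,i}e^{\theta_j}.$$

In stage $n$ with leader 1, arm $i$ is isolated exactly when $\xi\ge h_n$.

**Lemma 11.** *Fix $\eta_*>0$. Let $h\ge1$ and $\eta\in[\eta_*,h]$. Let $\tau\le\sigma$ be finite stopping times such that $\eta_t\in\{0,\eta\}$, $p_{1,t}\ge1/2$ and $\xi_t<h$ whenever $\tau\le t<\sigma$. Then*

$$\mathbb E_\tau\sum_{\tau\le t<\sigma}\eta_tq_t\le CS_\tau+e^{Ch^2},$$

*where $C$ depends only on the instance and $\eta_*$.*

*Proof.* Steps at rate zero change nothing, so consider a step at rate $\eta$. Put $\gamma=\eta_0/h$ and $F=\gamma^{-1}\log U_\gamma$. Then $0\le F\le S+Ch$. Jensen's inequality and Lemma 9(a) give

$$\mathcal LF\le\eta q\,(C_0/U_\gamma-c_0)\le C_0\eta q.$$

Since $S\ge-\xi-\log K$, we can choose $C_1>0$, independent of $h$, such that $\xi<-C_1h$ implies $U_\gamma\ge2C_0/c_0$. In that region, $\mathcal LF\le-c_0\eta q/2$.

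The increment of $\xi$ has absolute value at most $2\eta$, and at most $2\eta q$ when arm 1 is pulled. Its conditional mean is therefore at least $-4\eta q$. A pull of arm $i$ increases $\xi$ by at least $\eta Y_t/2$, because $p_i\le1/2$ and no other logit increases.

Let $\phi(y)=e^y-1-y$. This function is nonnegative and convex, and it is increasing on $[0,\infty)$. For a constant $C_2\ge1$, put

$$\beta=C_2h/\eta,\qquad G=\beta^{-1}e^{\beta(\xi+C_1h)}.$$

Write $e^y-1=y+\phi(y)$, keep the $\phi$ term only on pulls of arm $i$, and apply Jensen's inequality to the reward. This gives

$$\mathcal LG\ge e^{\beta(\xi+C_1h)}\,\eta q\Big[-4+\frac{p_i}{q}\cdot\frac{\phi(C_2h\mu_i/2)}{C_2h}\Big].\tag{14}$$

If $\xi<-C_1h$, then $\mathcal LG\ge-4\eta q$. If $\xi\ge-C_1h$, then $p_i/q=e^\xi/(1+e^\xi)\ge e^{-C_1h}/2$. Since $\phi(y)\ge ye^{y/2}$ for large $y$, the bracket in (14) is then at least

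$$-4+\tfrac14\mu_i\,e^{(C_2\mu_i/4-C_1)h}$$

once $C_2$ is large. Put $\Lambda=10/c_0$. Because $\mu_i>0$, we can choose $C_2$ so that this expression exceeds $\Lambda C_0+1$ for every $h\ge1$. In both regions we obtain

$$\mathcal L(\Lambda F-G)\le-\eta q.$$

On $\{\sigma>\tau\}$, we have $\xi_t\le h+2\eta\le3h$ for $\tau\le t\le\sigma$. Since $1\le\beta\le C_2h/\eta_*$, it follows that $G\le e^{Ch^2}$ at these times. Sum the drift inequality up to $\sigma\wedge(\tau+N)$, use the bounds on $F$ and $G$, and let $N\to\infty$. □

## D EXPECTED PULL COUNTS UNDER THE RULE

This appendix proves Theorem 6. We first bound the cost of wrong leaders and show that stages rarely fail. We then count the pulls in slow, paused and fast rounds, and finally convert depth to time.

Let $E_n$ be the event that stage $n$ opens with leader 1, and let $E_n'$ be the event that it opens with another leader. Both are determined at time $\tau_n$.

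### D.1 Stage lengths and wrong leaders

A step in stage $n$ changes each logit by at most $h_n$. During a nonempty stage, including its endpoint, we thus have $d_t\le\ell_{n+1}+h_n$ and $|\theta_{j,t}|\le Cn^7$. By (3) and optional stopping for $\theta_1$, every finite stopping time $\sigma\in[\tau_n,\tau_{n+1}]$ satisfies

$$\mathbb E_\sigma\sum_{\sigma\le t<\tau_{n+1}}\eta_tp_{1,t}q_t\le Cn^7.\tag{15}$$

Within the stage, (4) gives $p_{1,t}q_t\ge e^{-K\ell_{n+1}}/(2K)$, and every nonzero rate is at least $cn^{-2}$. Thus (15) bounds the expected number of fast and slow rounds. Each paused round reduces the deficit $\sum_j(D_j(n+1)-N_j)_+\le Cn^8$ with conditional probability at least $e^{-K\ell_{n+1}}/K$. Together these facts give

$$\mathbb E_{\tau_n}[\tau_{n+1}-\tau_n]\le Cn^9e^{K\ell_{n+1}}.\tag{16}$$

By induction, every $\tau_n$ is integrable. Condition (Q2) gives

$$\sum_n\mathbb P(E_n')\,n^9e^{K(\ell_{n+1}+h_n)}<\infty.\tag{17}$$

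In particular, the stages with a wrong leader have finite expected total length.

From now on take $n\ge n_0$, where $n_0$ is a sufficiently large constant. The earlier stages also have finite expected total length. We may assume that $s_n=n^{-2}\le\eta_0$ and $\ell_n\le d_{\tau_n}\le\ell_n+h_n$. Each such stage therefore increases the depth by at least

$$\ell_{n+1}-\ell_n-h_n\ge7n^6.\tag{18}$$

On $E_n$, all suboptimal logits are at most $-\ell_n+n^5+h_n$ from time $\tau_n$ through time $\sigma_n$. Since the logits sum to zero,

$$q_t\le Ke^{-K(\ell_n-n^5-h_n)}\le e^{-K\ell_{n-1}}\le\Delta/2\qquad\text{on }E_n,\text{ for }\tau_n\le t\le\sigma_n.\tag{19}$$

### D.2 The imbalance grows slowly

Put $\gamma=\eta_0/h_n$. On $E_n$, Lemma 9(a), (15) and (19) give

$$\mathbb E_{\tau_n}e^{\gamma S_{\sigma_n}}\le Ke^{\gamma S_{\tau_n}}+Cn^7\le Cn^7e^{\gamma S_{\tau_n}}.$$

On $E_n'$ we have $S_{\sigma_n}\le Cn^7$, and outside these two events $\sigma_n=\tau_n$. For the slow rounds, Lemma 9(b) and (15) give

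$$\mathbb E_{\sigma_n}e^{S_{\tau_{n+1}}}\le Cn^7e^{S_{\sigma_n}}.$$

Apply conditional Jensen to both displays and use (17). We obtain $\mathbb ES_{\tau_{n+1}}\le\mathbb ES_{\tau_n}+Ch_n\log n$, and hence

$$\mathbb ES_{\tau_n}\le n^{1+o(1)},\qquad\mathbb P(S_{\tau_n}>n^5/2)\le n^{-4+o(1)}.\tag{20}$$

### D.3 Stages rarely fail

Call stage $n$ *complete* if $N_j(\tau_{n+1})\ge D_j(n+1)$ for all $j$.

*The corner condition persists.* On $E_n$, inequalities (12) and (19) show that $e^{\gamma\theta_j}$ is a supermartingale between $\tau_n$ and $\sigma_n$, for each $j>1$. If $S_{\tau_n}\le n^5/2$, then $\theta_{j,\tau_n}\le-\ell_n+n^5/2$. Therefore

$$\mathbb P\big(E_n\text{ and (7) fails at }\sigma_n\big)\le n^{-4+o(1)}+Ke^{-\gamma n^5/2}\le n^{-4+o(1)}.\tag{21}$$

*Stages with leader 1 are usually complete.* Suppose that $E_n$ occurs and $\sigma_n=\tau_{n+1}$. The leader's quota is filled before the first fast round. If another arm becomes isolated during the stage, the logits stay fixed until its quota is filled.

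It remains to bound the probability that some arm $i>1$ is never isolated. By (19), the smallest logit belongs to a suboptimal arm, so each round increases the depth by at most $\eta_tq_t$. Hence (18) forces $\sum\eta_tq_t\ge7n^6$ over the stage. On $E_n$, apply Lemma 11 with $h=h_n$, $\eta=\alpha_n$ and $\eta_*=\min\{\eta_+,1\}$. Start at $\tau_n$, and stop at $\sigma_n$ or at the first isolation of $i$, whichever comes first. Markov's inequality and (20) bound the probability in question by

$$\frac{C\,\mathbb ES_{\tau_n}+e^{Ch_n^2}}{7n^6}\le n^{-5+o(1)}.$$

*Stages without a leader are usually complete.* All their rounds are slow, and $\theta_{j,t+1}\ge\theta_{j,t}-s_np_{j,t}$ for every $j$. The map $y\mapsto\log y-s_ny$ is increasing on $(0,1]$, so

$$d_{t+1}\le d_t+s_n\min_jp_{j,t}.$$

By (18), every arm has $\sum p_{j,t}\ge7n^8$ over the stage. The process $\exp\sum_{\tau_n\le s<t}[(1-e^{-1})p_{j,s}-\mathbf 1_{\{I_s=j\}}]$ is a supermartingale. Arm $j$ therefore receives fewer than $(n+1)^8$ pulls with probability at most

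$$\exp\big[(n+1)^8-7(1-e^{-1})n^8\big]\le e^{-n^8}.$$

Outside these events, (Q1) makes the stage complete.

Combining the cases with (17), stage $n$ is incomplete with probability at most $n^{-4+o(1)}$. The event $E_{n+1}$ occurs whenever stage $n$ is complete, $\hat a_{n+1}=1$ and $S_{\tau_{n+1}}\le(n+1)^5$. Thus (Q2), (20) and (21) give

$$\mathbb P(E_n^c)+\mathbb P(\sigma_n<\tau_{n+1})\le n^{-4+o(1)}.\tag{22}$$

By the Borel–Cantelli lemma, there are almost surely finitely many slow rounds.

### D.4 Slow rounds

Split $q=p_1q+q^2$. By (15) and (22), the slow rounds of stage $m$ contribute at most

$$m^2\cdot Cm^7\cdot m^{-4+o(1)}=m^{5+o(1)}$$

to $\mathbb E\sum p_{1,t}q_t$. For the other term, Lemma 10 gives

$$c\,\mathbb E\sum_{\sigma_m\le t<\tau_{m+1}}s_mq_t^2\le\mathbb EV_{\tau_m}-\mathbb EV_{\tau_{m+1}}+\mathbb E\big[V_{\sigma_m};E_m\cup E_m'\big].$$

The last term is at most $Ce^{-K\ell_{m-1}}+C\,\mathbb P(E_m')e^{K(\ell_{m+1}+h_m)}$, which is summable by (17). Sum over $n_0\le m\le n$ and use $s_m\ge n^{-2}$. The contribution to $\mathbb E\sum q_t^2$ is then $O(n^2)$. Consequently,

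$$\mathbb E[\text{suboptimal pulls in slow rounds through stage }n]\le n^{6+o(1)}=o(\ell_n).\tag{23}$$

### D.5 Paused and fast rounds

Fix $i>1$, and consider the stages $n_0\le m<n$ that open with leader 1. A pull of arm $j$ in a paused round of stage $m$ is *requested* if $N_j(t)<D_j(m+1)$, and *stray* otherwise.

*Stray pulls.* The expected number of paused rounds in stage $m$ in which the leader is below its quota is at most $2(m+1)^8$. By (19), these rounds produce $O(1)$ suboptimal pulls in expectation over all stages.

In any other paused round, some isolated arm $j>1$ is below its quota. A stray pull of $i$ requires $i\ne j$, and then $p_{i,t}\le e^{-h_m}p_{j,t}$. Its conditional probability is thus at most $e^{-h_m}$ times that of a requested suboptimal pull. Arm $j$ has at most $D_j(n)$ requested pulls before $\tau_n$. For every fixed $m_0$, the expected number of stray pulls of $i$ before $\tau_n$ is therefore at most

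$$Cm_0^8+e^{-h_{m_0}}\sum_{j>1}\mathbb ED_j(n).$$

Since $\mathbb ED_j(n)=O(\ell_n)$ and $m_0$ is arbitrary, that number is $o(\ell_n)$.

*Fast pulls.* On $E_m$, let $J_m$ count the pulls of $i$ in the fast rounds of stage $m$, and let $X_m$ be the sum of $p_{i,t}$ over those rounds. Set both to zero outside $E_m$. Between $\tau_m$ and $\sigma_m$, the logit $\theta_i$ falls by at most $\ell_{m+1}-\ell_m+m^5+h_m$. Hence (3) and (19) give

$$(\Delta_i-e^{-K\ell_{m-1}})X_m\le\frac{\ell_{m+1}-\ell_m+m^5+h_m}{\alpha_m}+Z_m.$$

Here $Z_m$ is the sum of the centered increments of $\theta_i$ over these rounds, divided by $\alpha_m$. The stage has integrable length, so $\mathbb EZ_m=0$, and both $\mathbb EZ_m^2$ and $\mathbb E(J_m-X_m)^2$ are at most $\mathbb EX_m$.

Taking expectations gives $\mathbb EX_m=O(m^6)$. Thus $\mathbb E|Z_m|+\mathbb E|J_m-X_m|=O(m^3)$. Since $1/(\alpha_m\Delta_i)\to Kf_i$ for both finite and infinite caps,

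$$\mathbb E\big(J_m-Kf_i(\ell_{m+1}-\ell_m)\big)_+=o(m^6).\tag{24}$$

*Adding the counts.* Suppose that the last requested pull of $i$ before $\tau_n$ occurs in stage $m$. Immediately afterwards, $N_i\le D_i(m+1)$. Every later pull of $i$ before $\tau_n$ is counted in $\sum_{k=m}^{n-1}J_k$, is stray, occurs in a slow round, or occurs under a wrong leader. Moreover,

$$D_i(m+1)+Kf_i(\ell_n-\ell_m)\le D_i^*(n)+Cn^6.$$

If there is no requested pull, use $Kf_i\ell_n\le D_i^*(n)$ and add the pulls before $\tau_{n_0}$. In either case, the remaining terms are bounded pathwise by nonnegative sums over all stages before $n$, which do not depend on the random index $m$. By D.1, (23), the bound on stray pulls and (24), these sums have expectation $o(\ell_n)$. Therefore

$$\mathbb EN_i(\tau_n)\le\mathbb ED_i^*(n)+o(\ell_n).\tag{25}$$

### D.6 From depth to time

Apply (25) with $n=n_T$. It remains to count the suboptimal pulls at times $\tau_{n_T}\le t<T$.

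Paused and fast rounds with leader 1 have $q_t\le1/T$ by (19), so they contribute at most one pull in expectation. Stages with a wrong leader contribute $O(1)$.

For slow rounds, we bound the number of stages reached by time $T$. In any stage up to $m$, convexity and (4) give

$$e^{-\theta_{j,t+1}}-e^{-\theta_{j,t}}\le e^{-\theta_{j,t}}\big(e^{h_mp_{j,t}}-1\big)\le e^{-\theta_{j,t}}p_{j,t}e^{h_m}\le e^{h_m}.$$

For $m\ge2$, the inequality $\tau_m\le T$ therefore implies $e^{\ell_m}\le e^{d_0}+Te^{h_m}$. So, surely, every stage reached by time $T$ has $\ell_m=O(\log T)$. By (23), their slow rounds contribute $o(\log T)$ pulls in expectation.

This proves Theorem 6 and completes the proof of Theorem 1. □
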